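# AdWords by a One-Step Potential Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

*Why does the AdWords algorithm of Mehta, Saberi, Vazirani and Vazirani earn a $1-1/e$ fraction of the optimal revenue when bids are small? We answer by following one number: the revenue that the optimum has yet to collect, discounted by the algorithm's current weights. If no bid exceeds an $\epsilon$ fraction of its bidder's budget, and payments are capped by the remaining budget, each dollar earned lowers this number by at most $1+\epsilon$. This gives the ratio $(1-1/e)/(1+\epsilon)$ for arbitrary budgets and indivisible queries, with no linear program, dual variables or integrals.*

## 1 Introduction

A search engine sells queries to advertisers, each of whom has a daily budget. It must place every query before seeing the next, and it wants its revenue to be close to the best possible in hindsight. Mehta, Saberi, Vazirani and Vazirani [9, 10] proved that a simple deterministic rule has competitive ratio $1-1/e$ in the limit of small bids, and that no algorithm does better.

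We give a simpler proof of their main theorem (Theorem 8 of [9]). The whole proof is in Section 3. The later sections use it to cover the discretized algorithm, the extensions considered in [9], and larger bids, and then supply the matching lower bound.

### 1.1 Previous work

Karp, Vazirani and Vazirani [7] obtained the ratio $1-1/e$ for online bipartite matching with a randomized algorithm. Kalyanasundaram and Pruhs [6] studied $b$-matching, where all budgets equal an integer $b$ and all bids are 0 or 1. They proved that the best deterministic ratio is exactly $1-(1+1/b)^{-b}$. For arbitrary small bids, the analysis in [9] cuts budgets into slabs, groups bidders by their final spending, and solves a family of linear programs.

The simplest proofs we know descend from the primal-dual analysis of Buchbinder, Jain and Naor [1]. Devanur, Jain and Kleinberg [2] unified that analysis with the one for matching, and short accounts for divisible queries appear in [5, 11]. The linear program can be left unmentioned, as in the analysis of matching by prices and utilities in [3], or in the LP-free certificates of Goyal, Iyengar and Udwani (see [11, 13]). These versions still construct variables for the queries and the bidders.

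The bookkeeping closest to ours is that of Farhadi and Hajiaghayi [4, Section 3.3]. In a computer-assisted analysis of edge-weighted matching, they fix an optimal matching and charge the algorithm for changes of potential only at vertices that this matching has yet to use. We use a budgeted form of that accounting. Our observation is that, for AdWords, the algorithm's own weights serve as the potential, so nothing else has to be constructed.

The conference paper [9] also asserts the ratio $1-1/e$ for a randomized rule based on a ranking of the bidders. The journal version [10] keeps only the deterministic algorithm. The randomized rule, with independent uniform ranks, was later shown to be at most $0.624$-competitive [8, 13]. We make no claim about it.

### 1.2 Our results

The algorithm of [9] uses the tradeoff function

$$\psi(x)=1-e^{x-1}.$$

**Algorithm 1:** A bidder who has spent a fraction $x$ of his budget has *weight* $\psi(x)$. Each query goes to a bidder whose bid times weight is largest, with ties broken arbitrarily.

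Suppose that bids are at most an $\epsilon$ fraction of budgets and that payments are capped by the remaining budget. We prove that Algorithm 1 is $(1-1/e)/(1+\epsilon)$-competitive (Theorem 2). Budgets may differ, and the optimum need not exhaust them. If budgets are cut into $k$ slabs, or if winners must pay in full, the ratio is at least $1-1/e-O(\epsilon+1/k)$ (Corollary 3).

The same argument gives an exact answer when $\epsilon=1/b$ for an integer $b$ and payments are capped. A piecewise linear tradeoff function then achieves $1-(1+1/b)^{-b}$, the best deterministic ratio even for $b$-matching (Theorem 4). We have not seen this stated for arbitrary bids.

### 1.3 The Technique

A primal-dual proof, or its LP-free counterpart, has four parts:

1. Define a variable for each query and a variable for each bidder, the latter through a second function or a recurrence.
2. Bound the total of these variables by the revenue.
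3. Prove a covering inequality for each bid or bidder, by comparing the state when a query arrived with the state at the end of the day.
4. Combine these by weak duality, or by summing over the optimal allocation.

With indivisible queries, one must also account for the bid that overruns a budget.

Our proof defines one sum and bounds its change at one query. It uses no function other than $\psi$, compares only consecutive states, and treats an overrunning bid in the same line as any other. The greedy rule, the optimum's budget constraint and the inequality $1-e^{-t}\le t$ are each used once.

The constant has the same source as in the earlier proofs, namely the identity $\psi-d\psi/dx=1$, and our one calculation corresponds to part 2 above. The saving is that there is no certificate to construct and verify. Nothing is lost in the bound: it exceeds the ratio $(1-\epsilon)\bigl(1-(1+\epsilon)^{-1/\epsilon}\bigr)$ proved in [1] for a variant of Algorithm 1.

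## 2 Problem Definition

Bidder $i$ has budget $B_i>0$. A finite sequence of queries arrives online. Query $q$ comes with bids $c_{iq}$, where $0\le c_{iq}\le\epsilon B_i$, and must at once be given to one bidder or discarded. The winner pays his bid or his remaining budget, whichever is smaller. (Section 4 treats the convention that he must pay in full.)

We write ALG for the revenue of the algorithm and OPT for the largest revenue of an offline allocation. An algorithm is $\alpha$-competitive if $\mathrm{ALG}\ge\alpha\,\mathrm{OPT}$ on all instances.

## 3 Analyzing Algorithm 1 using a Potential

Fix an optimal allocation. Say that it gives query $q$ to bidder $o(q)$ and collects $v_q$ for it. If it discards $q$, let $v_q=0$ and choose $o(q)$ arbitrarily.

**Definition:** At any point of the run, let $w_i$ be the current weight of bidder $i$, and let

$$\Phi=\sum_{q\text{ not yet processed}} v_q\,w_{o(q)}.$$

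**Lemma 1** *Suppose a query is won by a bidder with bid $c$ and budget $B$, whose weight falls from $w$ to $w'$. Then $\Phi$ falls by at most $cw+B(w-w')$.*

**Proof:** The query's own term $v_qw_{o(q)}$ leaves the sum. It is at most $cw$, because $o(q)$ bid at least $v_q$ and the winner maximizes bid times weight. Of the other terms, only those containing the winner's weight change. Their coefficients add up to at most $B$, because the optimum respects his budget. □

**Theorem 2** *Algorithm 1 satisfies $(1+\epsilon)\,\mathrm{ALG}\ge(1-1/e)\,\mathrm{OPT}$.*

**Proof:** The sum $\Phi$ starts at $(1-1/e)\,\mathrm{OPT}$ and ends at $0$. So it suffices to show that a query earning $p$ lowers $\Phi$ by at most $(1+\epsilon)p$.

In the notation of Lemma 1, the definition of $\psi$ gives

$$w-w'=(1-w')(1-e^{-p/B})\le(1-w')\,p/B.$$

Also $cw'=pw'$, since either the winner pays his bid or his new weight is $0$. Using $c\le\epsilon B$,

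$$
\begin{aligned}
cw+B(w-w')&=cw'+(B+c)(w-w')\\
&\le pw'+(1+\epsilon)\,p\,(1-w')\;\le\;(1+\epsilon)\,p. \qquad\square
\end{aligned}
\tag{1}
$$

## 4 The Discretized Algorithm

Theorem 8 of [9] is stated for a step function approximating $\psi$. To recover it in that form, we allow the algorithm to use inexact weights.

**Corollary 3** *Suppose that at each query an algorithm picks numbers $\tilde w_i\ge0$ with $|\tilde w_i-w_i|\le\delta$, and with $\tilde w_i=0$ for exhausted bidders. It gives the query to a bidder maximizing $c_{iq}\tilde w_i$, or discards it if the maximum is $0$. Then*

$$(1+\epsilon)(1+\delta)\,\mathrm{ALG}\ge(1-1/e-\delta)\,\mathrm{OPT}.$$

**Proof:** Define $\Phi$ with the exact weights $w_i$. The term that leaves the sum now satisfies

$$v_qw_{o(q)}\le v_q\tilde w_{o(q)}+\delta v_q\le cw+\delta c+\delta v_q,$$

where $c=0$ for a discarded query. Inequality (1) is unaffected. Hence

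$$(1-1/e)\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{ALG}+\delta C+\delta\,\mathrm{OPT},$$

where $C$ is the sum of the winning bids. A winning bid of bidder $i$ exceeds his payment at most once, by at most $\epsilon B_i$, and in that case he pays $B_i$ in total. Thus $C\le(1+\epsilon)\,\mathrm{ALG}$. □

**Slabs.** A bidder who has spent a fraction $x<1$ is in slab $j$ if $(j-1)/k\le x<j/k$. The weights used for slab $j$ in [9] have the form $1-e^{-m/k}$ or $1-(1-1/k)^m$, with $m\in\{k-j,\,k-j+1\}$. We have $|m/k-(1-x)|\le1/k$, and

$$0\le e^{-m/k}-(1-1/k)^m\le m\,(e^{-1/k}-1+1/k)\le\frac1{2k}.$$

Since $e^{-t}$ is 1-Lipschitz for $t\ge0$, the corollary applies with $\delta=2/k$. Letting $k\to\infty$ and $\epsilon\to0$ gives Theorem 8 of [9].

**Payment in full.** If a bidder may win only when he can afford his bid, set $\tilde w_i=0$ whenever he cannot. Such a bidder has $\psi(x)\le1-x<\epsilon$, and the restriction cannot increase OPT. So the corollary applies with $\delta=\epsilon$, or with $\delta=\max(\epsilon,2/k)$ if slabs are used too.

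## 5 More Realistic Models

Section 6 of [9] lists six extensions. Two of them, unequal budgets and an optimum that leaves money unspent, are already part of Theorem 2. The other four keep the same ratio.

**Late entry.** An advertiser who has not yet entered is treated as bidding $0$.

**Several ads.** If query $q$ may go to $n_q$ distinct bidders, choose the $n_q$ largest values of bid times weight. Let $\Phi$ have one term for each ad that the optimum shows on an unprocessed query. The terms of $q$ add up to at most the sum of $cw$ over its winners. Now apply (1) to each winner.

**Clicks.** In [9], payment per click is modeled by multiplying each bid by a known click-through rate. The result is an instance of the problem of Section 2.

**Second prices.** Suppose a winner is charged the next highest of all the bids submitted for the query. This price does not depend on the allocation so far, and it is at most his bid. Apply Theorem 2 with prices in place of bids. The variant that counts only bidders with money left is reduced to this one in [9], by permitting the algorithm to keep all bidders alive.

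## 6 An Optimal Deterministic Algorithm for Larger Bids

Lemma 1 holds for any nonnegative, nonincreasing tradeoff function. For $\epsilon=1/b$ we can choose one that removes the factor $1+\epsilon$ from (1).

Let $b\ge1$ be an integer and let $\rho=b/(b+1)$. Set $h(n)=1-\rho^n$ for integers $n\ge0$, and interpolate linearly. The function $h$ is increasing and concave.

**Theorem 4** *In the problem of Section 2 with $\epsilon=1/b$, Algorithm 1 with the tradeoff function $x\mapsto h(b(1-x))$ is $\bigl(1-(1+1/b)^{-b}\bigr)$-competitive.*

**Proof:** Now $\Phi$ starts at $(1-\rho^b)\,\mathrm{OPT}$, so it suffices to show that a query earning $p$ lowers $\Phi$ by at most $p$. Choose the unit of money so that the winner's budget is $b$. Let $c\le1$ be his bid and $s$ his remaining budget, so that $p=\min(c,s)$. By Lemma 1 we need

$$c\,h(s)+b\,\bigl(h(s)-h(s-p)\bigr)\le p. \tag{2}$$

This is trivial if $s=0$. Otherwise put $m=\min(1,s)$ and note that

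$$h(s)+b\,\bigl(h(s)-h(s-m)\bigr)=m. \tag{3}$$

For $s\le1$, this says that $h(s)=s/(b+1)$. For $s\ge1$, it holds at the integers because $b(1-\rho)=\rho$, and between them by linearity.

Let $\lambda=p/m\in[0,1]$. Then $c\le\lambda$, since $cm=\min(c,cs)\le p$. By concavity, $h(s)-h(s-p)\le\lambda\bigl(h(s)-h(s-m)\bigr)$. So (2) follows on multiplying (3) by $\lambda$. □

These instances include $b$-matching, so by the result of [6] quoted in Section 1.1, no deterministic algorithm has a better ratio.

## 7 The Lower Bound for Randomized Algorithms

For completeness we also prove that $1-1/e$ cannot be improved (Theorem 15 of [9]). The instance is that of [7, 9]. The calculation is the one that Panigrahi and Zhang [12, Appendix A] give for matching, phrased here as a direct count.

**Theorem 5** *For all integers $b\ge1$ and $N\ge3$, every randomized online algorithm has a $b$-matching instance with $N$ bidders on which $\mathbf E[\mathrm{ALG}]\le(1-1/e+2/N)\,\mathrm{OPT}$.*

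**Proof:** Scale the budgets to $1$. There are rounds $n=N,N-1,\dots,1$. In round $n$ there are $n$ bidders present, and $b$ queries arrive on which they bid $1/b$ and the others bid $0$. Then a uniformly random present bidder leaves. Giving each round to the bidder who leaves after it shows that $\mathrm{OPT}=N$.

Let $m=\lfloor N/e\rfloor$. The last $m$ bidders to leave pay at most $m$ in total. The others pay only in rounds $n>m$. Such a round earns at most $1$. Conditioned on the run up to the end of its queries, each bidder present is among the last $m$ with probability $m/n$. Therefore

$$\mathbf E[\mathrm{ALG}]\le m+\sum_{n=m+1}^N\Bigl(1-\frac mn\Bigr)\le N-m\ln\frac Nm+1\le\Bigl(1-\frac1e\Bigr)N+2.$$

Here we used $\sum_{n=m+1}^N1/n\ge\ln(N/m)-1/m$ and $\ln(N/m)\ge1$. Some fixed order of departure does no better than this average. □

## 8 Discussion

The proof of Theorem 2 can be started at any moment of the day. It shows that the algorithm's future revenue is at least $\Phi/(1+\epsilon)$, where $\Phi$ may be formed from any allocation of the remaining queries that respects the original budgets.

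This gives the tradeoff function a direct meaning. In the limit of small bids, the algorithm is sure to earn $\psi(x)$ for each dollar that such an allocation collects from a bidder who has now spent a fraction $x$. The competitive ratio is the case $x=0$.

Theorem 4 leaves open the best deterministic ratio when $1/\epsilon$ is not an integer. It would be interesting to know whether the best tradeoff function for Lemma 1 is optimal there as well.
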